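# The Exact Feedback Delay Needed for Blind Channel Identification from Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Chen proved that a single-input channel of known order $L$ with $p$ coprime subchannels can be identified from noisy outputs when the input is independent of the noise. We allow the input to depend on outputs that are at least $d$ steps old, and keep their other conditions. The channel is then identifiable up to scale, for all such inputs, if and only if $d>\mu$. Here $\mu$ is the least number of consecutive noise-free outputs that determine the inputs producing them, and $\mu=\lceil L/(p-1)\rceil$ for almost every channel. For every coprime channel and every $d\le\mu$, we construct a second channel and two bounded, stationary, $\phi$-mixing inputs whose outputs have exactly the same law under one fixed bounded noise distribution. With $\beta$-mixing in place of $\phi$-mixing, the construction works for every noise density of bounded variation.

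**Key words:** Blind identification, delayed feedback, noisy observation, identifiability, strong consistency.

## 1. Introduction

The cross-relation method [12] and the subspace method [1,8] recover a multichannel system from its outputs alone. Recursive cross-relation algorithms were analyzed in [3]. Fang and Chen [5] then obtained strong consistency for a $\phi$-mixing input and an unknown noise variance, and asked whether their conditions on the input and the noise could be weakened. One of these conditions is that the input be independent of the noise. It fails whenever the source reacts to the received signal, as in a control loop or in the presence of an echo.

The proof in [5] suggests a quantitative question. It uses a filtration in which the input is known $2L+1$ steps ahead of the noise, and feedback with delay $d$ provides a lead of $d$ steps. How small can this lead be?

We show that, under the remaining conditions of [5], the answer is exactly $\mu+1$, where $\mu$ is the shortest window for which the filtering matrix of the channel has full column rank. Two sensors require delay $L+1$. For almost every channel, $p$ sensors require delay $\lceil L/(p-1)\rceil+1$. No number of sensors makes delay one sufficient. Below the threshold, the worst-case limiting error at high signal-to-noise ratio has the order of the inverse square root of that ratio.

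Sufficiency is an adaptation of the subspace method [1,8]. Our main contribution is the lower bound. Identifiability under linear feedback is classical when the input is measured [2]. The closest work known to us is [11], which examines errors-in-variables models in a linear closed loop by second-order methods. Matching second moments would not settle our question, because the noise in [5] is bounded, hence non-Gaussian, and non-Gaussianity often restores identifiability [4,10]. We have to match the entire law of the output.

The idea is as follows. When $d\le\mu$, a pulse sent through a suitably perturbed channel can be imitated on the original channel by the same pulse preceded by a small precursor. The precursor produces no output during the last $d-1$ steps before the pulse. It needs smaller precursors of its own, which leads to an infinite tree. We arrange that the two systems agree in law if each branch is inspected only once. We then represent the noise so that it discloses a branch only rarely, and use feedback to stop every branch that has been disclosed.

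Section 2 describes the model and the estimates. Section 3 states the conditions and prepares the construction. The theorems are proved in Section 4, except for a mixing estimate left to the Appendix. Section 5 contains closing remarks.

## 2. Blind Identification under Delayed Feedback

Let $p\ge2$ and $L\ge1$ be known. The scalar input $s_k$ is unobserved, and the observation is

$$y_k=x_k+\xi_k,\qquad x_k=\sum_{i=0}^L h_is_{k-i},\qquad h_i\in\mathbb R^p,\quad k\in\mathbb Z. \tag{1}$$

We identify the channel $h=(h_0,\dots,h_L)$ with the polynomial $h(z)=\sum_i h_iz^i$, and write $\tau$ for transposition. A *system* is a channel together with a joint law of input and noise.

A system *has delay* $d\ge1$ if, for every $k$,

$$\xi_{k+1}\ \text{is independent of}\ \mathcal F_k=\sigma\{\xi_j,\ j\le k;\ s_j,\ j\le k+d\}. \tag{2}$$

This describes randomized output feedback. Indeed, generate the variables in the order $\dots,\xi_{k-d},s_k,\xi_{k-d+1},s_{k+1},\dots$. Each noise vector is independent of all its predecessors, and $s_k$ is drawn from a law depending on $\{s_j,\ j<k\}$ and $\{y_j,\ j\le k-d\}$. A system with delay $d$ also has every smaller delay.

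The filtering matrix $\mathcal H_N(h)$ is the $pN\times(L+N)$ matrix of the map

$$(s_k,\dots,s_{k-L-N+1})\mapsto(x_k,\dots,x_{k-N+1}).$$

Define

$$\mu=\mu(h)=\min\{N\ge1:\ \mathcal H_N(h)\ \text{is injective}\}.$$

For $a,b\in\mathbb R^p$ put $a\wedge b=(a^{(j)}b^{(i)}-a^{(i)}b^{(j)})_{i<j}$. Define $\Psi_ku=\sum_{i=0}^Ly_{k-i}\wedge u_i$, and define $\Phi_k$ and $\Xi_k$ in the same way from $x$ and $\xi$. Then $\Psi_k=\Phi_k+\Xi_k$ and $\Phi_kh=0$. The algorithm of [5] is

$$\tilde h_{k+1}=\frac{(I-a_k\Psi_{k+1}^\tau\Psi_{k+1})\tilde h_k}{\|(I-a_k\Psi_{k+1}^\tau\Psi_{k+1})\tilde h_k\|}, \tag{3}$$

where $a_k>0$, $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

We shall also use a subspace estimate whose window fits inside the delay. Let $N=\min(d,L+1)$ and $Y_k=(y_k^\tau,\dots,y_{k-N+1}^\tau)^\tau$, and set

$$R_k=R_{k-1}+\frac1k(Y_kY_k^\tau-R_{k-1}),\qquad \hat h_k\in\arg\min_{\|u\|=1}\|\Pi_k\mathcal H_N(u)\|_F. \tag{4}$$

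Here $\Pi_k$ projects onto the span of eigenvectors belonging to the $(p-1)N-L$ smallest eigenvalues of $R_k$. This number is positive when $d>\mu$. The estimate stores a matrix of fixed size and uses no noise statistics.

## 3. Auxiliary Lemmas

Put $\mathbf s_k=(s_k,\dots,s_{k-2L})^\tau$. We use the following conditions.

**A1)** The input is $\phi$-mixing. That is, $|P(U|V)-P(U)|\le\phi(\ell)\to0$ for all $k$, all $V\in\sigma\{s_1,\dots,s_k\}$ of positive probability, and all $U\in\sigma\{s_j,\ j\ge k+\ell\}$.

**A2)** The law of $\mathbf s_k$ converges in total variation to a law $F_0$.

**A3)** The second-moment matrix $Q$ of $F_0$ is nonsingular.

**A4)** $\sup_k|s_k|$ has a finite moment of some order greater than two.

**A5)** The components $\xi_k^{(i)}$ are mutually independent and uniformly bounded. They have zero first and third moments, a common variance $c>0$, and nonconstant squares.

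**A6)** $h(z)\ne0$ for every $z\in\mathbb C$, and $h_L\neq0$.

These are A1)–A6) of [5], with independence of input and noise deleted from A4) and exactness of the order made explicit in A6). A system is *$d$-admissible* if it satisfies A1)–A6) and (2). A channel $h$ is *identifiable at delay $d$* if, whenever two $d$-admissible systems have the same output law and one has channel $h$, the other channel is a multiple of $h$.

The first lemma collects standard facts behind the subspace method [1,8].

**LEMMA 1.** *Assume A6).*

*(i) $\mathcal H_N(h)$ is injective for all $N\ge\mu$. Moreover $\lceil L/(p-1)\rceil\le\mu\le L$, with equality on the left for Lebesgue almost every $h$.*

*(ii) If $N>\mu$ and the range of $\mathcal H_N(u)$ lies in that of $\mathcal H_N(h)$, then $u$ is a multiple of $h$.*

*Proof.* (i) A longer window is covered by windows of length $\mu$, which gives the first assertion. Injectivity requires $pN\ge L+N$.

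The transpose of $\mathcal H_N(h)$ is the map $w(z)\mapsto w(z)^\tau h(z)$ on vector polynomials of degree less than $N$. The polynomial $f_1=h_L^\tau h(z)$ has degree $L$. By A6), some real combination $f_2$ of the subchannels has no root in common with $f_1$. The map $(w_1,w_2)\mapsto w_1f_1+w_2f_2$, with $\deg w_i<L$, is therefore injective, and hence onto the polynomials of degree less than $2L$. Thus $\mu\le L$.

For $N=\lceil L/(p-1)\rceil$, the channel with components $z^{\min(jN,L)}$, $0\le j<p$, has a surjective $\mathcal H_N^\tau$. So some maximal minor of $\mathcal H_N(h)$ is a nonzero polynomial in $h$.

(ii) Extend $(u_i)$ by zeros. Each window $(u_k,\dots,u_{k-N+1})$ is the output of $h$ for a unique input string. Consecutive windows share $N-1\ge\mu$ terms, so their strings agree where they overlap. Hence $u_k=\sum_ih_it_{k-i}$ for a single sequence $(t_k)$. The windows with $k<0$ or $k\ge L+N$ vanish, which forces $t_k=0$ for $k\ne0$. □

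**LEMMA 2.** *Under A1)–A3), the matrices $Q_k=k^{-1}\sum_{j=1}^k\mathbf s_j\mathbf s_j^\tau$ satisfy $\liminf_k\lambda_{\min}(Q_k)\ge\lambda_{\min}(Q)$ a.s.*

*Proof.* Let $\psi$ be bounded and measurable. For fixed $\ell$, the difference

$$\psi(\mathbf s_j)-E\{\psi(\mathbf s_j)\mid s_1,\dots,s_{j-2L-\ell}\}$$

is a sum of finitely many bounded martingale differences, so its averages tend to zero a.s. The conditional expectation is within $2\|\psi\|_\infty\phi(\ell)$ of $E\psi(\mathbf s_j)$. Letting $\ell\to\infty$ and using A2), we see that the averages of $\psi(\mathbf s_j)$ tend to $\int\psi\,dF_0$. Apply this to the entries of $\mathbf s\mathbf s^\tau1_{\{\|\mathbf s\|\le K\}}$ and let $K\to\infty$. □

For the rest of this section assume A6) and $1\le d\le\mu$, and put $n=L+d-1$.

A *residual* is a vector $X=(X(1-d),\dots,X(L))$ with entries in $\mathbb R^p$. It records the part of a response that has not yet reached the controller. Write

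$$\langle X\rangle=X(1-d),\qquad (SX)(i)=X(i+1)\ \ (i<L),\qquad (SX)(L)=0.$$

Then $S^{n+1}=0$. Regard a channel as a residual that vanishes at negative indices. Equation (1) becomes

$$x_{k-d+1}=\Big\langle\sum_{j\ge0}s_{k-j}S^jh\Big\rangle. \tag{5}$$

For $b\in\mathbb R^n$ put $\Lambda b=\sum_{j=1}^nb^{(j)}S^jh$. Since $d-1<\mu$, we can choose a nonzero $r\in\mathbb R^n$ with $\mathcal H_{d-1}(h)r=0$. If $d=1$, any nonzero $r$ will do.

Then $g=\Lambda r$ vanishes at negative indices, so it is a channel, and $g_L=0$. If $j$ is the least index with $r^{(j)}\ne0$, then $g(L-j)=r^{(j)}h_L\ne0$. Thus $g$ is not a multiple of $h$. For $0<\epsilon\le1$ define

$$h^\iota=h+\iota\epsilon g,\qquad \iota\in\{0,1\}.$$

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. For a binary letter $a$, let $a^j$ be the word consisting of $j$ copies of $a$.

**LEMMA 3.** *There is a constant $K\ge1$, independent of $\epsilon$, with the following property. For each $b\in\mathbb R^n$ there are vectors $b_w\in\mathbb R^n$ and numbers $\gamma^\iota_{w,i}$, indexed by $w\in\{0,1\}^{2n}$ and $1\le i\le2n$, such that, with*

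$$Z^\iota_{w,i}=S^{i-1}\Lambda b_w+\sum_{j=1}^i\gamma^\iota_{w,j}S^{i-j}h^\iota,$$

*the following hold.*

*(a) $b_w=0$ for the two constant words.*

*(b) For each $i$, the list $(Z^0_{w,i})_w$ is a permutation of $(Z^1_{w,i})_w$.*

*(c) $SZ^\iota_{w,2n}=\Lambda b$ for $w=\iota^{2n}$.*

*(d) $\|b_w\|\le K\epsilon\|b\|$ and $|\gamma^\iota_{w,i}|\le K\|b\|$.*

*(e) If $b=\sigma e_1$, then $|\gamma^\iota_{w,i}|\le K\epsilon|\sigma|$ for $i<2n$. Also, $\gamma^\iota_{w,2n}$ is $\sigma$ for one word, $-\sigma$ for another, and zero for the rest.*

*Proof.* Let $Te_1=0$ and $Te_j=e_{j-1}$ for $j>1$. Put

$$T_\epsilon=T-\epsilon re_1^\tau,\qquad \kappa^\tau=-e_1^\tau T_\epsilon^n.$$

Since $T^n=0$, we have $\kappa=O(\epsilon)$. This is Ackermann's deadbeat gain [6], so

$$(T_\epsilon+e_n\kappa^\tau)^n=0. \tag{6}$$

To check (6), note that the rows $e_1^\tau T_\epsilon^j$, $0\le j<n$, form a triangular basis. Right multiplication by $T_\epsilon+e_n\kappa^\tau$ sends each row to the next, and the last to zero.

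Starting from $b_\emptyset=b$, define for words $u$ of length less than $2n$

$$\sigma_u=e_1^\tau b_u,\qquad 
b_{u0}=\begin{cases}Tb_u,&|u|<n,\\ (T+e_n\kappa^\tau)b_u,&|u|\ge n,\end{cases}\qquad b_{u1}=b_{u0}-\epsilon\sigma_ur.$$

Assertion (a) follows from $T^n=0$ and (6). Because $\Lambda r=g$, we may define

$$F_u=\Lambda b_{u0}+\sigma_uh^0=\Lambda b_{u1}+\sigma_uh^1,\qquad
F'_u=\Lambda b_{u1}-\sigma_uh^0=\Lambda b_{u0}-\sigma_uh^1. \tag{7}$$

The first $n-1$ coordinates of $b_{u0}$ are the last $n-1$ coordinates of $b_u$. Together with $S^{n+1}=0$, this gives

$$SF_u=\Lambda b_u. \tag{8}$$

Let $\bar\iota=1-\iota$. Set

$$\gamma^\iota_{w,i}=\begin{cases}\sigma_u,&w=u\,\iota^i,\\-\sigma_u,&w=u\,\bar\iota\,\iota^{i-1},\\0,&\text{otherwise.}\end{cases}$$

Induction on $i$, using (7) and (8), yields

$$Z^\iota_{w,i}=\begin{cases}F_u,&w=u\,\iota^i,\\ S^{i-j}F'_u,&w=u\,\bar\iota\,\iota^{j-1},\quad 1\le j\le i.\end{cases}$$

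The resulting list does not depend on $\iota$, apart from its order. This proves (b), and (c) follows from (8).

Each step from $b_u$ to $b_{u0}$ or $b_{u1}$ is multiplication by a matrix $T+O(\epsilon)$. A product of $2n$ such matrices is $O(\epsilon)$, and shorter products are bounded. This gives (d). If $b=\sigma e_1$, the first step produces $0$ and $-\epsilon\sigma r$, which gives (e). □

We now use Lemma 3 at every vertex of an infinite tree. The children of a vertex will supply its initial residuals $\Lambda b_w$, all with equal probability. Put $M=(2n+2)(4^n-2)$, and define $\theta\in(0,1)$, $q\in(0,1/2)$ and $\pi_0$ by

$$\theta^{M-1}=\frac{2n+1}{2n+2},\qquad (1-2q)^{M+1}=\theta,\qquad \pi_0=q\theta^M.$$

Call the vertices of the rooted $M$-ary tree *gates*. The top gate has level zero. Label the children of each gate by the nonconstant words of length $2n$, using each word $2n+2$ times. For a parameter $\lambda>0$, give the top gate the *type* $(\lambda/\epsilon)e_1$. If a gate has type $b$, its children labelled $w$ have type $b_w$.

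Each gate $v$ has a *stop* $l_v$, uniform on $\{0,\dots,2n\}$. It also has a *spark*, which is $0$ or $1$ with probability $q$ each and is absent otherwise. All stops and sparks are independent. In model $\iota$ we use these rules.

- A gate is *quiet* if neither it nor any of its children has a spark.
- A gate *plays* the constant word $a^{2n}$ if its spark is $a$ and all its children are quiet.
- A gate is *charged* if it plays $\iota^{2n}$ and its stop is $2n$.
- A gate *plays* a nonconstant word $w$ if one child labelled $w$ is charged and all other children are quiet.

A charged gate has a spark. Hence a gate plays at most one word, and a quiet gate plays none. A gate is quiet with probability $\theta$, so it plays each constant word with probability $\pi_0$. It plays each nonconstant word with probability

$$(2n+2)\cdot\frac{\pi_0}{2n+1}\cdot\theta^{M-1}=\pi_0. \tag{9}$$

Replace each gate $v$ by a path of *nodes* $(v,1),\dots,(v,2n)$. The parent of $(v,i)$ is $(v,i+1)$ for $i<2n$. The parent of $(v,2n)$ is the first node of the parent gate. The root $o$ is the last node of the top gate. For a node $\alpha$, let $|\alpha|$ be its distance from $o$ and $m(\alpha)$ the level of its gate. Write $\beta\preceq\alpha$ if $\beta$ is $\alpha$ or a descendant of $\alpha$.

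The *pulse* $\gamma_{(v,i)}$ is the number $\gamma^\iota_{w,i}$ associated with the type of $v$, provided that $v$ plays $w$ and $i\le l_v$. Otherwise it is zero. Define

$$X_\alpha=\sum_{\beta\preceq\alpha}\gamma_\beta S^{|\beta|-|\alpha|}h^\iota. \tag{10}$$

The sum is finite because $S$ is nilpotent.

**LEMMA 4.** *Let $\mathcal A$ be a fixed set of nodes, none of which is a descendant of another. Then the law of $(X_\alpha)_{\alpha\in\mathcal A}$ does not depend on $\iota$.*

*Proof.* These residuals depend on disjoint sets of stops and sparks, so they are independent. It is enough to consider one node $(v,i)$.

Let $W=\sum_{v'}SX_{(v',2n)}$, summed over the children of $v$. Then

$$X_{(v,i)}=S^{i-1}W+\sum_{j\le i}\gamma_{(v,j)}S^{i-j}h^\iota.$$

Since $2n\ge n+1$, we have $S^{2n-1}W=0$. Thus the final residual of any gate depends only on its own pulses. A quiet child contributes zero to $W$. A charged child labelled $w$ contributes $\Lambda b_w$, by Lemma 3(a) and (c). Consequently $W=\Lambda b_w$ whenever $v$ plays $w$, including when $w$ is constant.

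The word played by $v$ is independent of $l_v$. Write $j(l)=\min(l,i)$. By (9), every bounded measurable $\psi$ satisfies

$$E\psi(X_{(v,i)})-E\psi(S^{i-1}W)
=\frac{\pi_0}{2n+1}\sum_{l=1}^{2n}\sum_w\Big[\psi\big(S^{i-j(l)}Z^\iota_{w,j(l)}\big)-\psi\big(S^{i-1}\Lambda b_w\big)\Big]. \tag{11}$$

By Lemma 3(b), the right side does not depend on $\iota$.

First take $i=2n$. Then (11) shows that the final residual of every gate has the same law in both models. The children of $v$ are independent, so the same is true of $W$. Now (11) gives the assertion for every $i$. □

The next lemma represents additive noise as a device that reads only a random subset of the terms of a sum. It adapts the splitting ideas of Nummelin [9] and Kalikow [7]. Let $\nu_*$ be the law of

$$\sum_{j\ge1}j^{-2}\zeta_j,$$

where the $\zeta_j$ are independent and uniform on $[-1,1]$. Independent noise components with law $\nu_*$ satisfy A5).

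**LEMMA 5.** *Let $\nu$ have a density of finite total variation $V_\nu$, and let $\delta_j>0$ be summable. Consider sequences $f=(f_j)_{j\ge1}$ in $\mathbb R^p$ with $\|f_j\|_\infty\le\delta_j$. There are a random element $\omega$, a set $A=A(\omega)$ of positive integers, and a measurable map $G(\omega,f)\in\mathbb R^p$ such that:*

*(a) $G(\omega,f)$ depends on $f$ only through $(f_j)_{j\in A}$;*

*(b) for every fixed $f$, the law of $G(\omega,f)-\sum_jf_j$ is $\nu^{\otimes p}$;*

*(c) $P(j\in A)\le2pV_\nu\sum_{i\ge j}\delta_i$.*

*If $\nu=\nu_*$, then (c) can be replaced by:*

*(c′) the events $\{j\in A\}$ are independent, and $P(j\in A)\le pj^2\delta_j$.*

*Proof.* Let $\rho$ be the product density of $\nu^{\otimes p}$, and let $\Delta_j=\sum_{i>j}\delta_i$. Put $\rho_{-1}=0$ and, for $j\ge0$,

$$\rho_j(y)=\inf_{\|u\|_\infty\le\Delta_j}\rho(y-f_1-\dots-f_j-u).$$

The cubes involved are nested. Hence $\rho_j(y)$ increases to $\rho(y-\sum_if_i)$ almost everywhere. The integral $I_j=\int\rho_j$ does not depend on $f$.

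In one dimension, taking the infimum over an interval of radius $\Delta$ lowers the density by at most its variation on that interval. The integral of this loss is at most $2\Delta V_\nu$. Therefore $1-I_j\le2pV_\nu\Delta_j$.

Choose $J\ge0$ with $P(J\le j)=I_j$, and put $A=\{1,\dots,J\}$. Using an independent uniform variable, sample $G$ from the density proportional to $\rho_J-\rho_{J-1}$. Let $\omega$ consist of $J$ and this uniform variable. Then (a)–(c) hold.

For $\nu_*$, note that the cube $f_j+[-j^{-2},j^{-2}]^p$ always contains the cube $\{\|y\|_\infty\le j^{-2}-\delta_j\}$. The latter occupies the fraction $(1-j^2\delta_j)_+^p$ of its volume. Independently for each $j$, leave $j$ out of $A$ with this probability and take $G_j$ uniform on the smaller cube. Otherwise put $j$ in $A$ and take $G_j$ uniform on the rest of the larger cube. The vectors $G_j-f_j$ are independent and uniform on $[-j^{-2},j^{-2}]^p$. Thus $G=\sum_jG_j$ satisfies (a), (b) and (c′). □

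## 4. Main Results

We begin with the lower bound. Recall that the $\beta$-mixing coefficient at lag $\ell$ of a stationary sequence is the total variation distance between the joint law of $(s_k)_{k\le0}$ and $(s_k)_{k\ge\ell}$ and the product of their laws.

**THEOREM 1.** *Let $h$ satisfy A6), let $1\le d\le\mu(h)$, and let $\nu$ have a density of bounded variation. There are a channel $g$, not a multiple of $h$, and constants $\epsilon_0,c_1,c_2>0$ with the following property. For every $0<\epsilon\le\epsilon_0$, there are two stationary systems, with channels $h$ and $h+\epsilon g$, such that:*

1. *both have delay $d$, satisfy A6), and have independent noise components with law $\nu$;*
2. *both inputs satisfy $|s_k|\le c_2/\epsilon$ and $Q\ge c_1\epsilon^{-2}I$;*
3. *both inputs are exponentially $\beta$-mixing, and are exponentially $\phi$-mixing if $\nu=\nu_*$;*
4. *the two output processes $(y_k)_{k\in\mathbb Z}$ have the same law.*

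*In particular, for $\nu=\nu_*$ both systems are $d$-admissible, and no estimate of the channel direction is consistent for both.*

*Proof.* We use $g$, $h^\iota$ and the tree of Section 3. The constants $K_1,K_2,K_3$ below do not depend on $\epsilon$, $\lambda$ or $\iota$.

*Step 1: choice of parameters.* Take $\epsilon_0\le K^{-1}M^{-5}$. By A6), $\|h(z)\|$ is at least a positive multiple of $(1+|z|)^L$. So, after decreasing $\epsilon_0$, the channel $h^1$ also satisfies A6).

A gate at level $m$ has a type of norm at most $(K\epsilon)^m\lambda/\epsilon$. Lemma 3(d) and (e) therefore give

$$|\gamma_\alpha|\le K_1\lambda M^{-5m(\alpha)},\qquad\alpha\ne o. \tag{12}$$

At most $(n+1)M$ terms of (10) are nonzero. Hence, for $\alpha\ne o$, every subsum $\bar X$ of (10) satisfies

$$\|\langle\bar X\rangle\|_\infty\le\delta_\alpha:=K_2\lambda M^{-5m(\alpha)}. \tag{13}$$

Number the nodes other than $o$ in order of increasing level. There are at most $2nM^m$ of them at level $m$, and their numbers do not exceed $4nM^m$. Apply Lemma 5 to the bounds $\delta_\alpha$, using version (c′) if $\nu=\nu_*$. In either version,

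$$\eta_\alpha:=P(\alpha\in A)\le K_3\lambda M^{-3m(\alpha)}. \tag{14}$$

Fix $\lambda$ so small that $\sum_{\alpha\ne o}\eta_\alpha\le1/2$. The same $G$ and $A$ will serve both models.

*Step 2: the input.* Take independent copies $(\gamma^t_\alpha,X^t_\alpha)_\alpha$, $t\in\mathbb Z$, of the random tree in model $\iota$. Independently take copies $\omega_k$, $k\in\mathbb Z$, of $\omega$.

Node $\alpha$ of tree $t$ has the *date* $t-|\alpha|$. It is *marked* if $\alpha\ne o$ and $\alpha\in A(\omega_{t-|\alpha|})$. It is *alive* if none of its proper descendants is marked. Put $\bar\gamma^t_\alpha=\gamma^t_\alpha$ at alive nodes, and $\bar\gamma^t_\alpha=0$ at all other nodes. Define

$$s_k=\sum_\alpha\bar\gamma_\alpha^{\,k+|\alpha|}. \tag{15}$$

The series converges absolutely by (12).

*Step 3: the noise.* Define $\bar X^t_\alpha$ by (10), with $\bar\gamma^t$ in place of $\gamma$. For $\alpha\ne o$ put $f^k_\alpha=\langle\bar X_\alpha^{k+|\alpha|}\rangle$. We claim that

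$$x_{k-d+1}=\sum_{\alpha\ne o}f_\alpha^k+\sum_{j=0}^n\langle S^j\bar X_o^{k-j}\rangle. \tag{16}$$

Consider a node $\beta$ of tree $t$ with date at most $k$. By (5), applied to $h^\iota$, it contributes $\bar\gamma^t_\beta\langle S^{k-t+|\beta|}h^\iota\rangle$ to the left side. If $t>k$, this term occurs in the first sum at the unique $\alpha\succeq\beta$ with $|\alpha|=t-k$. If $t\le k$, it occurs in the second sum, or vanishes when $k-t>n$. This proves (16).

By (13) we may define

$$\xi_{k-d+1}=G(\omega_k,f^k)-\sum_{\alpha\ne o}f^k_\alpha. \tag{17}$$

Let $\mathcal G_k$ be generated by all the trees and by $\{\omega_j,\ j<k\}$. Whether a node is alive depends only on marks of strictly earlier date. Thus $f^k$, the inputs $s_j$ with $j\le k$, and the noise vectors $\xi_j$ with $j\le k-d$ are all $\mathcal G_k$-measurable.

By Lemma 5(b), the conditional law of $\xi_{k-d+1}$ given $\mathcal G_k$ is $\nu^{\otimes p}$. Since $\mathcal F_{k-d}\subset\mathcal G_k$, assertion 1 follows. The construction commutes with time shifts, so both systems are stationary.

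*Step 4: equality of the output laws.* Adding (16) and (17) gives

$$y_{k-d+1}=G(\omega_k,f^k)+\sum_{j=0}^n\langle S^j\bar X_o^{k-j}\rangle. \tag{18}$$

By Lemma 5(a), the right side uses $\bar X^t_\alpha$ only at marked nodes and at roots.

Let $\mathcal A^t$ be the set of alive nodes of tree $t$ that have no alive proper ancestor. It is determined by $(\omega_k)$, and none of its nodes is a descendant of another. Descendants of an alive node are alive. Hence the alive nodes form the disjoint union of the subtrees rooted in $\mathcal A^t$.

If $\alpha$ is marked or is the root, it has no alive proper ancestor. For such $\alpha$ we therefore have

$$\bar X^t_\alpha=\sum_{\beta\in\mathcal A^t,\ \beta\preceq\alpha}S^{|\beta|-|\alpha|}X^t_\beta. \tag{19}$$

Equations (18) and (19) express the whole output as a function of $(\omega_k)$ and of the family $(X^t_\beta:\ t\in\mathbb Z,\ \beta\in\mathcal A^t)$. This function is the same in both models.

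Condition on $(\omega_k)$. The sets $\mathcal A^t$ become fixed, while the trees remain independent with their original laws. By Lemma 4, the family has the same conditional law in both models. This proves assertion 4.

*Step 5: excitation and mixing.* By (12) and (15), $s_k-\bar\gamma^k_o$ is bounded uniformly in $\epsilon$. By Lemma 3(e) and (9), $\gamma^k_o$ takes each of the values $\pm\lambda/\epsilon$ with probability $\pi_0/(2n+1)$, and is zero otherwise. These variables are independent of one another and of the marks. A root is alive with probability at least $1/2$.

It follows that the $\bar\gamma^k_o$ are orthogonal, with second moment at least $\pi_0\lambda^2/((2n+1)\epsilon^2)$. For every unit vector $a$,

$$\big(E(a^\tau\mathbf s_k)^2\big)^{1/2}\ge\frac\lambda\epsilon\Big(\frac{\pi_0}{2n+1}\Big)^{1/2}-O(1).$$

Decreasing $\epsilon_0$ once more gives assertion 2. Assertion 3 is Lemma 6 in the Appendix. □

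**REMARK 1.** For Gaussian noise with covariance $cI$, linear feedback already produces equal output laws, although the inputs are then unbounded. Let $z$ be the backward shift, put $r(z)=\sum_jr^{(j)}z^{-j}$, and write $f^*(z)=f(1/z)^\tau$. The difference $g-rh$ contains only powers $z^{-j}$ with $j\ge d$. For small $\epsilon$, we can invert $1+\epsilon r$ as a power series in $1/z$. Thus, for each $\iota$,

$$h^{1-\iota}=ah^\iota+f,$$

where $a=1+O(\epsilon)$ is scalar, $f=O(\epsilon)$, and $f$ contains only such powers. Take $s=c^{-1}f^*\xi+v$, where $v$ is an independent stationary Gaussian process with spectrum $a+a^*-c^{-1}f^*f>0$. This system has delay $d$. Its output spectrum is $cI+h^0(h^1)^*+h^1(h^0)^*$ for either value of $\iota$.

The next theorem shows that the range of delays in Theorem 1 cannot be enlarged for any channel.

**THEOREM 2.** *A channel $h$ satisfying A6) is identifiable at delay $d$ if and only if $d>\mu(h)$. In that case the estimate (4) satisfies*

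$$\sin\angle(\hat h_k,h)\to0\quad a.s.$$

*in every $d$-admissible system with channel $h$.*

*Proof.* Necessity follows from Theorem 1. Let $d>\mu$. By Lemma 1, $N=\min(d,L+1)>\mu$ and $pN>L+N$.

For $a\ge0$ and $0\le b<N$, the variable $s_{j-a}$ is $\mathcal F_{j-b-1}$-measurable. By (2), A4) and A5), the partial sums of $\sum_jj^{-1}s_{j-a}\xi_{j-b}$ form an $L^2$-bounded martingale. Kronecker's lemma shows that the averages of $s_{j-a}\xi_{j-b}$ tend to zero. By A5), the averages of $\xi_{j-a}\xi_{j-b}^\tau$ tend to $cI$ if $a=b$, and to zero otherwise. Hence

$$R_k-cI-\mathcal H_N(h)Q'_k\mathcal H_N(h)^\tau\to0\quad\text{a.s.}, \tag{20}$$

where $Q'_k$ is the leading principal submatrix of $Q_k$ of size $L+N$.

By Lemmas 1 and 2, the last matrix in (20) eventually has kernel $\ker\mathcal H_N(h)^\tau$, of dimension $(p-1)N-L$. Its other eigenvalues stay away from zero. Therefore $\Pi_k$ converges to the projector $\Pi$ onto this kernel. Every limit point $u$ of $\hat h_k$ satisfies $\Pi\mathcal H_N(u)=0$, and is a multiple of $h$ by Lemma 1(ii).

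Now suppose that a second $d$-admissible system, with channel $h'$ and noise variance $c'$, has the same output law. The derivation of (20) did not use injectivity, so it also applies to this system. Since $pN>L+N$, the limit of $\lambda_{\min}(R_k)$ is the noise variance in each system. Thus $c=c'$.

In each system, a fixed unit vector $w$ satisfies $w^\tau R_kw\to c$ a.s. exactly when it is orthogonal to the range of the filtering matrix. So $\mathcal H_N(h)$ and $\mathcal H_N(h')$ have the same range, and Lemma 1(ii) completes the proof. □

We next determine the order of the error that remains below the threshold. Define the signal-to-noise ratio by $\varrho=\lambda_{\min}(Q)/c$.

**THEOREM 3.** *(i) Assume A1)–A6), with arbitrary dependence between input and noise. Let $\check h_k$ minimize $\sum_{j=1}^k\|\Psi_ju\|^2$ over unit vectors $u$. Then*

$$\limsup_k\sin\angle(\check h_k,h)\le C(h)\varrho^{-1/2}\quad a.s.,$$

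*where $C(h)$ is continuous on the set of channels satisfying A6).*

*(ii) Let $h$ satisfy A6) and let $d\le\mu(h)$. The two systems of Theorem 1 with $\nu=\nu_*$ have $\varrho$ of order $\epsilon^{-2}$. There is $C'>0$, independent of $\epsilon$, such that every estimate $\hat h$, even one based on the entire output, satisfies*

$$P\{\sin\angle(\hat h,h^\iota)\ge C'\varrho^{-1/2}\}\ge1/2$$

*in at least one of the systems $\iota=0,1$.*

*Proof.* (i) Suppose that $h(z)\wedge u(z)\equiv0$ and $\deg u\le L$. Then $u$ is a rational multiple of $h$. By A6), the multiplier has no poles and has degree zero. Hence the linear map $u\mapsto h(z)\wedge u(z)$, restricted to $h^\perp$, has a least singular value $\chi(h)>0$, which is continuous in $h$. For unit $u$,

$$\Big(\frac1k\sum_{j=1}^k\|\Phi_ju\|^2\Big)^{1/2}\ge\lambda_{\min}(Q_k)^{1/2}\chi(h)\sin\angle(u,h).$$

By A5), $k^{-1}\sum_j\Xi_j^\tau\Xi_j\to(p-1)cI$. Compare the minimizer $\check h_k$ with $h/\|h\|$ and use the triangle inequality. For $u=\check h_k$, the left side is then at most $2\sqrt{(p-1)c}+o(1)$. Lemma 2 gives the result with $C(h)=2\sqrt{p-1}/\chi(h)$.

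(ii) Since $g$ is not a multiple of $h$, the number $\Delta=\sin\angle(h^0,h^1)$ is at least a constant times $\epsilon$. The two events $\{\sin\angle(\hat h,h^\iota)<\Delta/2\}$ are disjoint. Under the common output law, one of them has probability at most $1/2$. Assertion 2 of Theorem 1 converts $\epsilon$ into $\varrho^{-1/2}$. □

Finally, the recursion (3) does not attain the threshold when $\mu<L$ and $h_0\ne0$.

**THEOREM 4.** *Let $h$ satisfy A6) with $h_0\ne0$, and let the noise have identically distributed components satisfying A5). There is a bounded i.i.d. input for which the system is $L$-admissible, but the probability that (3) converges to $\pm h/\|h\|$ is zero.*

*Proof.* Take $s_k=v_k+\vartheta^\tau\xi_{k-L}$, where the $v_k$ are independent fair signs, independent of the noise. The system is $L$-admissible for every $\vartheta\in\mathbb R^p$.

Put $B=E\Psi_k^\tau\Psi_k$. The only input in $\Phi_k$ that is correlated with $\Xi_k$ is $s_k$. Hence, for $u\perp h$,

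$$u^\tau Bh=c\,(h_0\wedge u_0)^\tau(\vartheta\wedge h_L).$$

In a plane containing $h_0$ and $h_L$, choose $u_0$ not parallel to $h_0$ and $\vartheta$ not parallel to $h_L$. The right side is then nonzero. We can arrange $u\perp h$ by subtracting a multiple of $h$, which leaves $h_0\wedge u_0$ unchanged.

On the event that $\tilde h_k\to h_\infty=\pm h/\|h\|$, equation (3) gives

$$u^\tau\tilde h_{k+1}-u^\tau\tilde h_k=-a_k\big(u^\tau\Psi_{k+1}^\tau\Psi_{k+1}h_\infty+o(1)\big).$$

The matrices $\Psi_k$ are bounded and finitely dependent, so $\sum_ka_k(\Psi_{k+1}^\tau\Psi_{k+1}-B)$ converges a.s. Since $\sum a_k=\infty$ and $u^\tau Bh_\infty\ne0$, the sequence $u^\tau\tilde h_k$ is a.s. unbounded on this event. The event must therefore have probability zero. □

## 5. Concluding Remarks

For identifiability, the independence assumption of [5] can be replaced by a feedback delay of $\mu+1$, and by no shorter delay. The obstruction persists when the noise law is known and all statistics of the output are used.

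The threshold is also the same for every fixed noise law with zero mean, finite variance and a density of bounded variation, if the input class consists of the bounded stationary ergodic processes with nonsingular $Q$. Theorem 1 gives necessity. The proof of Theorem 2 gives sufficiency, with the ergodic theorem supplying the limits of the input and noise averages.

These statements concern the worst feedback law of a given delay, and a particular faster controller may still permit identification. We have not determined the threshold for a fixed discrete noise law, nor whether (3) converges in every $d$-admissible system with $d>L$.

## Appendix

**LEMMA 6.** *In both models, the input (15) is exponentially $\beta$-mixing. If version (c′) of Lemma 5 is used, it is exponentially $\phi$-mixing.*

*Proof.* Give each gate the date of its last node. The pulses of a gate depend only on its own stop and spark, and on those of gates at most three levels below it. So a pulse $\gamma^t_\alpha$ of date $k$ depends only on gates with dates in $[k-6n,k+2n)$.

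Let $s'_k$ be the input obtained after erasing all marks of date at most zero. For $\ell\ge8n$, the sequences $(s_k)_{k\le0}$ and $(s'_k)_{k\ge\ell}$ depend on disjoint sets of gates and of variables $\omega_j$. They are therefore independent.

Let $D_\ell$ be the event that some tree $t\ge\ell$ has a marked node of date at most zero. Outside $D_\ell$, we have $s_k=s'_k$ for all $k\ge\ell$. A node $\alpha$ can cause $D_\ell$ only in trees with $\ell\le t\le|\alpha|$. Thus

$$\beta(\ell)\le2P(D_\ell)\le2\sum_{|\alpha|\ge\ell}|\alpha|\,\eta_\alpha. \tag{21}$$

Level $m$ has $2nM^m$ nodes, each with $|\alpha|<2n(m+1)$. By (14), the right side of (21) decreases exponentially.

Now assume (c′). All marks, stops and sparks are then mutually independent, and together they determine the input. Let $V\in\sigma\{s_k,\ k\le0\}$ have positive probability, and let $U\in\sigma\{s_k,\ k\ge\ell\}$. Comparison with $s'$ gives

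$$|P(U|V)-P(U)|\le P(D_\ell|V)+P(D_\ell). \tag{22}$$

It remains to show that conditioning on $V$ cannot make a deep mark likely. The reason is that early stops can reproduce the effect of any mark on the input.

Fix a node $\alpha=(v,i)\neq o$ of level $m$ in tree $t$, and let $D$ be the event that it is marked. Condition on all marks, stops and sparks, except for this mark and the $m+1$ stops of $v$ and its ancestor gates. Suppose that some configuration of these remaining variables belongs to $V\cap D$. Modify it by removing the mark, replacing $l_v$ by $\min(l_v,i)$, and setting the stops of all ancestor gates to zero.

The input is unchanged. The proper ancestors of $\alpha$ contributed zero before because they were not alive, and they contribute zero now because of the stops. Every other node keeps its alive status. It also keeps its pulse, because a stop affects only its own gate and the parent gate, and the first $i$ pulses of $v$ have been preserved.

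The modified configuration therefore belongs to $V$. Its conditional probability is $(1-\eta_\alpha)(2n+1)^{-m-1}$, whereas the conditional probability of $V\cap D$ is at most $\eta_\alpha$. Integrating, and using $\eta_\alpha\le1/2$ and $2n+1\le M$, we obtain

$$P(D|V)\le\frac{\eta_\alpha}{1-\eta_\alpha}(2n+1)^{m+1}\le2\eta_\alpha M^{m+1}.$$

Summing as in (21) and applying (14) yields

$$P(D_\ell|V)\le C\sum_{m\ge\ell/(2n)-1}(m+1)M^{-m},$$

with $C$ independent of $V$ and $\ell$. Together with (21), (22) and stationarity, this proves the lemma. □
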